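\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,theorem}
\usepackage{natbib}

\theorembodyfont{\slshape}
\newtheorem{thm}{Theorem}[section]
\theorembodyfont{\upshape\small}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\muZ}{\boldsymbol{\mu}_Z}
\newcommand{\tm}{\tilde{m}}

\begin{document}
\parindent 0cm

\title{Asymptotics of Stein-Type Moment Estimators\\ based on a Single Ratio Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
For Stein-type moment estimators with an arbitrary weight function, Nik and Wei\ss\ established asymptotic normality together with explicit formulas for variance and bias. We give a short proof of these results. After rescaling, each estimator is a ratio with a plain sample mean in the numerator, and its variance and bias follow by comparing two coefficients of a power series in one variable. No covariance matrix or Hessian has to be computed. The argument is introduced for the exponential distribution and then applied to the inverse Gaussian and the negative-binomial distribution. We recover the original formulas, correct one misprint, and require only finite second moments.
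\end{abstract}

\section{Introduction}\label{sec:intro}

A Stein identity is a moment equation that holds for a large class of weight functions~$f$ and thereby characterizes a distribution \citep{stein72}. Solving its empirical version for a parameter gives a generalized method-of-moments (MM) estimator, known as a Stein-MM estimator. An early instance is due to \citet{arnold01}. General results on consistency and asymptotic normality were obtained by \citet{ebner25} and carried over to discrete distributions by \citet{fischer25}, while \citet{kume26} and \citet{nagai26} study the relation to score matching. These limit theorems are of first order, so they do not give the bias of order~$1/n$, which matters when choosing~$f$ for a small sample.

\smallskip
The main result of \citet{nik23}, abbreviated as NW, provides this bias, along with asymptotic normality and the variance, for four classes of estimators (Theorems~2.2, 3.4, 4.2, and~4.3 there; all numbers refer to the arXiv version). Theirs is the only proof that we know of. It rests on three multivariate central limit theorems (CLTs) with 28~covariances, and on four gradients and Hessians in up to five dimensions. For the last three theorems, the long calculation that combines these ingredients is omitted. One could instead specialize general bias formulas for estimating equations \citep{rilstone96,newey05}, but these are again stated in terms of arrays of second derivatives.

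\smallskip
Our proof needs none of these matrices. Its tools are classical. Perturbing a statistic in the direction of one observation goes back to \citet{mises47} and underlies the influence function \citep{hampel74} and the infinitesimal jackknife \citep[see][]{efron82}. \citet{withers09} use such derivatives for bias calculations, and the expansion of a ratio of two means is standard in survey sampling \citep[Chapter~6]{cochran77}. Our contribution is a common ratio form of the four estimators, in which the plugged-in sample mean occurs just once. The expansion can then be done for all of them together, in a few lines.

\smallskip
Section~\ref{sec:exp} develops this expansion, starting from the exponential (Exp) distribution. The inverse Gaussian (IG) distribution follows in Section~\ref{sec:ig}, and the negative-binomial (NB) distribution in Section~\ref{sec:nb}. Throughout, we impose only the conditions that are implicit in NW: the averaged functions have finite second moments, and the denominators in the formulas are nonzero. Section~\ref{sec:concl} summarizes our findings. The proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:compare} shows that our compact formulas multiply out to the long ones of NW.

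\section{Stein Asymptotics for Exponential Distribution}\label{sec:exp}

Let $X_1,\ldots,X_n$ be independent copies of~$X$. For a function $A=A(X)$, we write $\overline{A}=\frac1n\sum_{i=1}^n A(X_i)$, and we put $m_{klj}=\E[X^k f(X)^l f'(X)^j]$.

\smallskip
Suppose that $X\sim\mathrm{Exp}(\lambda)$, with density $\lambda e^{-\lambda x}$ for $x>0$. If $f(x)=\int_0^x f'(y)\,dy$ and $\E|f'(X)|<\infty$, then Fubini's theorem yields the Stein identity \citep[see][]{stein04}
\begin{equation}\label{steinExp}
\E[f'(X)]=\lambda\,\E[f(X)].
\end{equation}
The corresponding estimator $\hat\lambda_{f,\mathrm{Exp}}=\overline{f'(X)}\big/\,\overline{f(X)}$ is a ratio of two sample means. In the two-parameter families considered later, the unknown mean $\mu=\E[X]$ also has to be replaced by~$\overline{X}$. We shall see that this adds just one term to the denominator. So let $A,B,C$ be functions of~$X$, which may involve the true parameters, let $r$ be an integer, and consider
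\begin{equation}\label{ratio}
\hat\theta=\frac{\overline{A}}{\ \overline{B}+\big((\overline{X}/\mu)^r-1\big)\,\overline{C}\ }.
\end{equation}
We use the same notions as NW. The estimator is asymptotically normal with asymptotic variance $v/n$ if $\sqrt n\,(\hat\theta-\theta)\to\mathrm{N}(0,v)$ in distribution. Its asymptotic bias $b/n$ is the expectation of the second-order Taylor polynomial of $\hat\theta-\theta$ in the sample means, taken around the population means.

\begin{thm}\label{thmRatio}
Let $X,A,B,C$ have finite second moments. Assume that $\mu\neq0$, $d=\E[B]\neq0$, and $\E[A]=\theta d$. With $c=\E[C]$ and $Y=X/\mu-1$, define
\[
W=B+rc\,Y,\qquad U=A-\theta W,\qquad q=r\,\E[CY]+\tfrac{r(r-1)}{2}\,c\,\E[Y^2].
\]
Then $\hat\theta$ from \eqref{ratio} is asymptotically normal, with
\begin{equation}\label{vb}
v=\frac{\E[U^2]}{d^2},\qquad b=-\frac{\E[UW]}{d^2}-\frac{\theta q}{d}.
\end{equation}
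\end{thm}
Appendix~\ref{prfRatio} contains the proof. In each application, the condition $\E[A]=\theta d$ is the Stein identity. The case $r=0$ gives Theorem~2.2 of NW, see Appendix~\ref{prfExp}.

\begin{thm}\label{thmExp}
Let $X\sim\mathrm{Exp}(\lambda)$, and let $f$ be as in \eqref{steinExp}, with $m_{020},m_{002}<\infty$ and $m_{010}\neq0$. Then $\hat\lambda_{f,\mathrm{Exp}}$ is asymptotically normal, with
\[
v=\frac{m_{002}}{m_{010}^2},\qquad b=\frac{\lambda\,m_{020}}{2\,m_{010}^2}.
\]
\end{thm}

\begin{rem}\label{remTrunc}
The estimator itself need not have a mean. The NB estimators, for instance, equal $0/0$ if all observations are zero. But $v$ and~$b$ do describe actual moments after any fixed truncation. Let $\tilde\theta=\hat\theta$ if $\hat\theta$ is defined and lies in a given bounded open interval containing~$\theta$, and let $\tilde\theta$ be a constant otherwise. Under the assumptions of Theorem~\ref{thmRatio},
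\[
\E[\tilde\theta]=\theta+b/n+o(1/n),\qquad \V[\tilde\theta]=v/n+o(1/n).
\]
Statements of this type are classical \citep[Section~27.7]{cramer46}. This one is not needed for the theorems, and it is proved in Appendix~\ref{prfTrunc}.
\end{rem}

\section{Stein Asymptotics for Inverse Gaussian Distribution}\label{sec:ig}

Next, let $X\sim\mathrm{IG}(\mu,\lambda)$, whose density $\phi(x)$ on $(0;\infty)$ is proportional to $x^{-3/2}\exp\big(-\frac{\lambda x}{2\mu^2}-\frac{\lambda}{2x}\big)$. Its mean is~$\mu$ and its variance is $\mu^3/\lambda$. Let $f$ be differentiable, let $f(X)$, $X^2f(X)$, and $X^2f'(X)$ have finite second moments, and put
\begin{equation}\label{ABIG}
A=\mu^2\big(2X^2f'(X)+Xf(X)\big),\qquad B=(X^2-\mu^2)\,f(X).
\end{equation}
The Stein identity of \citet{koudou14} reads $\E[A]=\lambda\,\E[B]$. From it, NW obtain the estimator
\begin{equation}\label{estIG}
\hat\lambda_{f,\mathrm{IG}}
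=\frac{\overline{X}^2\,\big(2\,\overline{X^2f'(X)}+\overline{Xf(X)}\big)}{\overline{X^2f(X)}-\overline{X}^2\;\overline{f(X)}}
=\frac{\overline{A}}{\ \overline{B}+\big((\overline{X}/\mu)^{-2}-1\big)\,\overline{X^2f(X)}\ }.
\end{equation}
The second form results from multiplying numerator and denominator by $\mu^2/\overline{X}^2$. It is of the type \eqref{ratio} with $r=-2$.

\begin{thm}\label{thmIG}
In this setting, let $c=m_{210}$, and assume that $\vartheta=c-\mu^2m_{010}\neq0$. Put $W=B-2c\,(X/\mu-1)$ and $U=A-\lambda W$. Then $\hat\lambda_{f,\mathrm{IG}}$ is asymptotically normal, with
\[
v=\frac{\E[U^2]}{\vartheta^2},\qquad
b=-\frac{\E[UW]}{\vartheta^2}+\frac{2\lambda\,(m_{310}/\mu-c)-3\mu c}{\vartheta}.
\]
\end{thm}
We prove this in Appendix~\ref{prfIG}. It is Theorem~3.4 of NW, as Appendix~\ref{cmpIG} confirms. The compact form also shortens the derivation of their Corollaries~3.5 and~3.6.

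\begin{exa}
The choice $f(x)=1/x$ gives the maximum likelihood estimator. Here, $A=-\mu^2$, $c=\mu$, and $\vartheta=-\mu^2/\lambda$. So $W/\vartheta=\lambda(X-\mu)^2/(\mu^2X)$, which is $\chi^2_1$-distributed \citep{shuster68}. As $U/\vartheta=\lambda\,(1-W/\vartheta)$ and $m_{310}=\mu^2+\mu^3/\lambda$, we get $v=2\lambda^2$ and $b=2\lambda+\lambda=3\lambda$.

\smallskip
The choice $f\equiv1$ gives the ordinary MM estimator. With $\kappa=\mu/\lambda$, the moments of $Y=X/\mu-1$ of orders 2, 3, 4 are $\kappa$, $3\kappa^2$, $3\kappa^2+15\kappa^3$ \citep{tweedie57}. Now $W/\vartheta=Y^2/\kappa-2Y$ and $U/\vartheta=\lambda\,(1+3Y-Y^2/\kappa)$, so $\E[U]=\E[UY]=0$ and $\E[UY^2]/\vartheta=-2\kappa\,(\lambda+3\mu)$. The last fraction in~$b$ equals $\lambda+3\mu$. Hence, $v=2\lambda\,(\lambda+3\mu)$ and $b=3\,(\lambda+3\mu)$.
\end{exa}

\section{Stein Asymptotics for Negative-binomial Distribution}\label{sec:nb}

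Our discrete family is $X\sim\mathrm{NB}(\nu,\pi)$ with $\nu>0$ and $\pi\in(0;1)$. It has the probabilities $P_x=\binom{\nu+x-1}{x}(1-\pi)^x\pi^\nu$ for $x=0,1,\ldots$, the mean $\mu=\nu(1-\pi)/\pi$, and the variance $\sigma^2=\mu/\pi$. Write $\tm_{klj}=\E[X^kf(X)^lf(X+1)^j]$. We assume that
\[
F=Xf(X),\qquad G=Xf(X+1),\qquad H=f(X+1)
\]
have finite second moments, and we denote their means by $s=\tm_{110}$, $p=\tm_{101}$, and $h=\tm_{001}$. With
\[
\eta_1=s-\mu h,\qquad \eta_2=p-\mu h,\qquad a=p-s=\eta_2-\eta_1,
\]
the Stein identity of \citet{brown99} takes the two forms
\begin{equation}\label{steinNB}
\mu a=\nu\,\eta_1,\qquad a=\pi\,\eta_2.
\end{equation}
They lead to the estimators of NW,
\[
\hat\nu_{f,\mathrm{NB}}=\frac{\overline{X}\,(\overline{G}-\overline{F})}{\overline{F}-\overline{X}\;\overline{H}},\qquad
\hat\pi_{f,\mathrm{NB}}=\frac{\overline{G}-\overline{F}}{\overline{G}-\overline{X}\;\overline{H}},
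\]
which are of the type \eqref{ratio} with $r=-1$ and $r=1$, respectively. Their asymptotics involve the same two centered variables, namely $\xi=X-\mu$ and
\begin{equation}\label{defS}
S=\eta_1\,(G-F)-a\,(F-\mu H)=\eta_2\,(G-F)-a\,(G-\mu H).
\end{equation}

\begin{thm}\label{thmNu}
If $\eta_1\neq0$ in this setting, then $\hat\nu_{f,\mathrm{NB}}$ is asymptotically normal, with
\begin{align*}
\eta_1^4\,v_\nu&=\E\big[(\mu S+as\,\xi)^2\big],\\
-\eta_1^3\,b_\nu&=\E\big[S\,(\mu F-\mu^2H-sX)\big]+a\,\big(\mu h\,\tm_{210}-\mu sp-sh\,\sigma^2\big).
\end{align*}
\end{thm}

\begin{thm}\label{thmPi}
If $\eta_2\neq0$ in this setting, then $\hat\pi_{f,\mathrm{NB}}$ is asymptotically normal, with
\begin{align*}
\eta_2^4\,v_\pi&=\E\big[(S+ah\,\xi)^2\big],\\
-\eta_2^3\,b_\pi&=\E\big[S\,(G-\mu H-hX)\big]+a\,\big(h\,\tm_{201}-p^2-h^2\sigma^2\big).
\end{align*}
\end{thm}
Both statements are derived in Appendix~\ref{prfNB}. Sorting by powers of~$\mu$ turns them into Theorems~4.2 and~4.3 of NW, see Appendix~\ref{cmpNB}, apart from the following misprint.

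\begin{rem}\label{remTypo}
The variance in Theorem~4.3 of NW's arXiv version contains the term $\tm_{002}\,(\tm_{101}-\tm_{110}^2)$, which should read $\tm_{002}\,(\tm_{101}-\tm_{110})^2$. To see that the change is necessary, take $f(x)=x$ and $X\sim\mathrm{NB}(1,\frac12)$, whose first four moments are $1,3,13,75$. Then $(s,p,h)=(3,4,2)$, $\eta_2=2$, and $\tm_{002}=6$, and Theorem~\ref{thmPi} gives $v_\pi=\E[(X^2-4X+1)^2]/16=9/8$. The printed expression has the negative value $(18-36)/16=-9/8$.
\end{rem}

\section{Conclusions}\label{sec:concl}

The four Stein-MM estimators of NW are the cases $r=0,-2,-1,1$ of the ratio~\eqref{ratio}. Its numerator is linear in the sample means, so variance and bias are determined by two linear equations, see \eqref{coef} below. This replaces all covariance matrices, gradients, and Hessians of the original proof, and the remaining algebra is short enough to be written out.

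\smallskip
Theorem~\ref{thmRatio} uses the distribution only through second moments and one moment equation, so it also covers other families whose Stein-MM estimator has the form~\eqref{ratio}. For future work, the compact formulas may help in optimizing bias or mean squared error over larger classes of weight functions.

\appendix
\small

\section{Derivations}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thmRatio}}\label{prfRatio}
Let $\Z=(X,A,B,C)^\top$, $\muZ=\E[\Z]$, and $\z_n=\overline{\Z}-\muZ$. Then $\hat\theta=g(\muZ+\z_n)$ for a rational function~$g$, which is smooth near~$\muZ$ because $\mu,d\neq0$. So there are a linear form~$\ell$ and a quadratic form~$Q$ with
\begin{equation}\label{taylor}
g(\muZ+\z)=\theta+\ell(\z)+Q(\z)+O(|\z|^3)\qquad\text{as }\z\to0.
\end{equation}
Put $T_1=\ell(\Z-\muZ)$ and $T_2=Q(\Z-\muZ)$, and note that $\E[T_1]=0$. Since $\z_n=O_P(n^{-1/2})$, we have $\hat\theta-\theta=\overline{T_1}+O_P(1/n)$. The univariate CLT gives asymptotic normality with $v=\E[T_1^2]$. In $Q(\z_n)$, products of different centered observations have mean zero, so $\E[Q(\z_n)]=\E[T_2]/n$ and $b=\E[T_2]$.

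\smallskip
To find $T_1$ and $T_2$, fix the value of~$X$ and set $\z=t\,(\Z-\muZ)$ with $t\to0$. The numerator of~$g$ becomes $\theta d+t\,(A-\theta d)$, and the denominator becomes
\[
d+t\,(B-d)+\big((1+tY)^r-1\big)\big(c+t\,(C-c)\big)=d+t\,(W-d)+t^2R+O(t^3),
\]
where $R=rY(C-c)+\frac{r(r-1)}{2}\,c\,Y^2$ has mean~$q$. By \eqref{taylor}, the numerator equals the denominator times $\theta+tT_1+t^2T_2+O(t^3)$. The coefficients of $t$ and~$t^2$ yield
\begin{equation}\label{coef}
d\,T_1=A-\theta W=U,\qquad d\,T_2=-T_1\,(W-d)-\theta R.
\end{equation}
Squaring the first equation and taking expectations in both gives \eqref{vb}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thmExp}}\label{prfExp}
By \eqref{steinExp}, Theorem~\ref{thmRatio} applies with $A=f'(X)$, $B=f(X)$, $C=0$, and $r=0$. Thus, $d=m_{010}$, $W=B$, and $q=0$. Using \eqref{steinExp} for~$f^2$, as NW do, gives $2\,\E[AB]=\lambda\,m_{020}$. This is permitted since $AB$ is integrable by the Cauchy--Schwarz inequality. For $U=A-\lambda B$, we obtain $\E[U^2]=m_{002}$ and $\E[UW]=-\frac\lambda2\,m_{020}$.\hfill$\square$

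\subsection{Proof of Theorem~\ref{thmIG}}\label{prfIG}
We first check the Stein identity under our assumptions. The variables in \eqref{ABIG} are square integrable because $x\le1+x^2$, and differentiation shows that $(A-\lambda B)\,\phi=2\mu^2\,(x^2f\phi)'$. So $x^2f\phi$ has limits at $0$ and~$\infty$. Both vanish, as $f\phi$ and $x^2f\phi$ are integrable. Hence, $\E[A]=\lambda\,\E[B]=\lambda\vartheta$.

\smallskip
By \eqref{estIG}, Theorem~\ref{thmRatio} now applies with $C=X^2f(X)$, $r=-2$, and $d=\vartheta$. As $\E[Y^2]=\mu/\lambda$, we have $q=-2\,(m_{310}/\mu-c)+3c\mu/\lambda$, and \eqref{vb} is the assertion.\hfill$\square$

\subsection{Proof of Theorems~\ref{thmNu} and~\ref{thmPi}}\label{prfNB}
Multiplying $(x+1)P_{x+1}=(1-\pi)(\nu+x)P_x$ by $f(x+1)$ and summing gives $s=(1-\pi)(\nu h+p)$. Inserting $1-\pi=\mu/(\nu+\mu)$ or $(1-\pi)\nu=\pi\mu$, respectively, we get \eqref{steinNB}. Below, we use $\E[S]=0$ and $\E[\xi H]=\eta_2$.

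\smallskip
For $\hat\nu_{f,\mathrm{NB}}$, apply Theorem~\ref{thmRatio} with $A=\mu\,(G-F)$, $B=F-\mu H$, $C=F$, and $r=-1$. Then $d=\eta_1$, and \eqref{steinNB} and \eqref{defS} give
\[
W=F-\mu H-s\,\xi/\mu,\qquad \eta_1U=\mu S+as\,\xi,\qquad \mu q=-\gamma,
\]
where $\gamma=\E[\xi F]-s\sigma^2/\mu=\tm_{210}-\mu s-s\sigma^2/\mu$. This proves the formula for~$v_\nu$. Since $\E[\xi W]=\gamma-\mu\eta_2$, we also get
\[
-\eta_1^3\,b_\nu=\mu\,\E[SW]+as\,(\gamma-\mu\eta_2)-a\eta_1\gamma=\mu\,\E[SW]+a\mu\,(h\gamma-s\eta_2).
\]
Here, $h\gamma-s\eta_2=h\,\tm_{210}-sp-sh\,\sigma^2/\mu$, as required.

\smallskip
For $\hat\pi_{f,\mathrm{NB}}$, take $A=G-F$, $B=G-\mu H$, $C=-\mu H$, and $r=1$. Then $d=\eta_2$ and
\[
W=G-\mu H-h\,\xi,\qquad \eta_2U=S+ah\,\xi,\qquad q=-\eta_2.
\]
This proves the formula for~$v_\pi$, and $-\eta_2^3\,b_\pi=\E[SW]+a\,\big(h\,\E[\xi W]-\eta_2^2\big)$. Because $\eta_2+\mu h=p$, the last bracket equals
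\[
h\,\big(\tm_{201}-\mu p-\mu\eta_2-h\sigma^2\big)-\eta_2^2=h\,\tm_{201}-p^2-h^2\sigma^2,
\]
which gives the formula for~$b_\pi$.\hfill$\square$

\subsection{Proof of Remark~\ref{remTrunc}}\label{prfTrunc}
We have $\tilde\theta-\theta=u(\z_n)$ for a bounded function~$u$ that equals $g(\muZ+\cdot)-\theta$ near~$0$. By \eqref{taylor}, both $u-\ell-Q$ and $u^2-\ell^2$ have the form $|\z|^2\varepsilon(\z)$, where $\varepsilon$ is bounded and tends to zero as $\z\to0$. By the CLT, the nonnegative variables $n|\z_n|^2$ converge in distribution, and they have the same finite mean as their limit. Such a sequence is uniformly integrable \citep[Theorem~3.6]{bill99}. As $\varepsilon(\z_n)\to0$ in probability, it follows that $\E[n|\z_n|^2\varepsilon(\z_n)]\to0$. Thus, $n\,\E[\tilde\theta-\theta]\to b$ and $n\,\E[(\tilde\theta-\theta)^2]\to v$, which implies both claims.\hfill$\square$

\section{Comparison with Original Formulas}\label{app:compare}

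The proofs are complete at this point. It remains to translate our formulas into the notation of NW, which only requires multiplying out.

\subsection{Inverse Gaussian Distribution}\label{cmpIG}
Abbreviate
\begin{align*}
M&=\E[A^2]=\mu^4\,(m_{220}+4m_{311}+4m_{402}),\\
J&=-\tfrac1\mu\,\E\big[A\,(B-2cX/\mu)\big]\\
&=2c^2+4c\,m_{301}+\mu^3(m_{120}+2m_{211})-\mu\,(m_{320}+2m_{411}),\\
N&=\E\big[B\,(B-4cX/\mu)\big]=m_{420}-2\mu^2m_{220}+\mu^4m_{020}-4c\,(m_{310}/\mu-\mu\,m_{110}).
\end{align*}
Then $\E[AW]=2\lambda c\vartheta-\mu J$ and $\E[W^2]=N+4c\vartheta+4c^2\mu/\lambda$, so Theorem~\ref{thmIG} states that
\begin{equation}\label{IGlong}
\begin{aligned}
\vartheta^2v&=M+2\lambda\mu\,(J+2c^2)+\lambda^2N,\\
\vartheta^2b&=\mu J+\lambda N+\mu c\,(4c-3\vartheta)+2\lambda\vartheta\,m_{310}/\mu.
\end{aligned}
\end{equation}
Theorem~3.4 of NW states that $\vartheta^2v=V_1+V_2+V_3$ and $\vartheta^2b=B_1+B_2$ with the following summands. In each case, the first expression is theirs, and the second follows from $\mu^2m_{010}=c-\vartheta$ and the Stein identity $\mu^2(2m_{201}+m_{110})=\lambda\vartheta$:
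\begin{align*}
V_1&=\mu^4\big[m_{220}-m_{110}\,(\lambda\vartheta/\mu^2+2m_{201})+4m_{311}+4m_{402}-4m_{201}^2\big]\\
&=M-\lambda^2\vartheta^2,\\[1ex]
V_2&=2\lambda\mu\,\big[\mu^3(m_{120}+2m_{211}-\lambda\vartheta\,m_{010}/\mu^2)-\mu\,(m_{320}+2m_{411})\\
&\qquad\qquad+c\,(4c+4m_{301}-\lambda\vartheta/\mu)\big]\\
&=2\lambda\mu\,(J+2c^2)-2\lambda^2\vartheta\,(2c-\vartheta),\\[1ex]
V_3&=\tfrac{\lambda^2}{\mu}\big[\mu^5m_{020}+\mu^3m_{010}\,(\vartheta+c)-2\mu^3m_{220}\\
&\qquad\qquad+4c\,(\mu^2m_{110}-\mu^3m_{010}-m_{310})+\mu\,(3c^2+m_{420})\big]\\
&=\lambda^2N+\lambda^2\vartheta\,(4c-\vartheta),\displaybreak[0]\\[1ex]
B_1&=\tfrac1\mu\big[\mu^2c\,(c+3\mu^2m_{010})\\
&\qquad\qquad+\lambda\,(\mu^5m_{020}+\mu\,m_{420}-2c\,m_{310}+4\mu^2c\,m_{110}-2\mu^3m_{220})\big]\\
&=\mu c\,(4c-3\vartheta)+\lambda N+2\lambda c\,m_{310}/\mu,\\[1ex]
B_2&=\tfrac\mu\vartheta\big[cJ-\mu^2m_{010}\,\big(2m_{310}\,(2m_{201}+m_{110})+J\big)\big]\\
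&=\mu J-2\lambda\,(c-\vartheta)\,m_{310}/\mu.
\end{align*}
The two sums are exactly \eqref{IGlong}.

\subsection{Negative-binomial Distribution}\label{cmpNB}
NW arrange their formulas by powers of~$\mu$. Accordingly, we write \eqref{defS} as $S=K+\mu L$ with the centered variables $K=sG-pF$ and $L=aH-h\,(G-F)$. By the definition of~$\tm_{klj}$,
\begin{align*}
\E[KF]&=s\,\tm_{211}-p\,\tm_{220}, & \E[LF]&=a\,\tm_{111}-h\,(\tm_{211}-\tm_{220}),\\
\E[KG]&=s\,\tm_{202}-p\,\tm_{211}, & \E[LG]&=a\,\tm_{102}-h\,(\tm_{202}-\tm_{211}),\\
\E[KH]&=s\,\tm_{102}-p\,\tm_{111}, & \E[LH]&=a\,\tm_{002}-h\,(\tm_{102}-\tm_{111}),\\
\E[KX]&=s\,\tm_{201}-p\,\tm_{210}, & \E[LX]&=ap-h\,(\tm_{201}-\tm_{210}).
\end{align*}
So the biases in Theorems~\ref{thmNu} and~\ref{thmPi} are
\begin{align*}
-\eta_1^3\,b_\nu&=\mu^3\big[h\,(\tm_{102}-\tm_{111})-a\,\tm_{002}\big]\\
&\quad+\mu^2\big[(2p-s)\,\tm_{111}-s\,\tm_{102}-h\,(\tm_{211}-\tm_{220})\big]\\
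&\quad+\mu\,\big[s\,\tm_{211}-p\,\tm_{220}+sh\,\tm_{201}+(p-2s)\,h\,\tm_{210}-2asp\big]\\
&\quad+s\,\big[p\,\tm_{210}-s\,\tm_{201}-ah\,\sigma^2\big],\\[1ex]
-\eta_2^3\,b_\pi&=\mu^2\big[h\,(\tm_{102}-\tm_{111})-a\,\tm_{002}\big]\\
&\quad+\mu\,\big[(p-2s)\,\tm_{102}+p\,\tm_{111}-h\,(\tm_{202}-\tm_{211}+ap)+h^2(\tm_{201}-\tm_{210})\big]\\
&\quad+s\,\tm_{202}-p\,\tm_{211}+(p-2s)\,h\,\tm_{201}+ph\,\tm_{210}-a\,(p^2+h^2\sigma^2),
\end{align*}
and the variances are
\begin{align*}
\eta_1^4\,v_\nu&=\mu^4\,\E[L^2]+2\mu^3\,\E[KL]+\mu^2\big(\E[K^2]+2as\,\E[LX]\big)+2\mu as\,\E[KX]+a^2s^2\sigma^2,\\
\eta_2^4\,v_\pi&=\mu^2\,\E[L^2]+2\mu\,\big(\E[KL]+ah\,\E[LX]\big)+\E[K^2]+2ah\,\E[KX]+a^2h^2\sigma^2,
\end{align*}
where
\begin{align*}
\E[K^2]&=s^2\,\tm_{202}-2sp\,\tm_{211}+p^2\,\tm_{220},\\
\E[KL]&=a\,(s\,\tm_{102}-p\,\tm_{111})+hp\,(\tm_{211}-\tm_{220})-hs\,(\tm_{202}-\tm_{211}),\\
\E[L^2]&=a^2\,\tm_{002}-2ah\,(\tm_{102}-\tm_{111})+h^2\,(\tm_{202}-2\tm_{211}+\tm_{220}).
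\end{align*}
With $a=p-s$, the coefficient of each power of~$\mu$ is the one in Theorems~4.2 and~4.3 of NW. The only exception is the term $a^2\,\tm_{002}$ of~$v_\pi$, whose misprint was discussed in Remark~\ref{remTypo}.

\end{document}
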